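# Label Cancellation in Kernel-based Equalized Odds: Sharp Limits from Weighted Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The statistic $\mathrm{EO}_k$ of Ni and Huo measures equalized odds by one kernel distance between two label-reweighted mixtures, so violations on different labels can cancel. We determine how much it certifies when the representation is Gaussian within each label and group. With $K$ labels and any bounded characteristic kernel, the largest violation compatible with $\mathrm{EO}_k\le\varepsilon$ has order $\varepsilon^{1/(4K-2)}$ if the label frequencies have distinct subset sums, and order one otherwise.

The proof solves a moment problem with prescribed weights. The number of moments needed to identify a univariate Gaussian mixture with $K$ known weights is exactly $2\min\{2K-1,D\}$, where $D$ is the least common denominator of the weights. In particular, $2K$ moments identify every equally weighted mixture. We construct the extremal mixtures from weighted trees, which appear as the nodal structure of a heat flow. The formula also gives the minimax estimation rate for every vector of known weights.

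## 1 Introduction

A fairness certificate is useful when a small reported value forces a small disparity. Let $S\in\{0,1\}$ be a sensitive attribute, $Y\in\{1,\dots,K\}$ a label, and $Z$ a learned representation. Write $P_s^y$ for the law of $Z$ given $S=s$ and $Y=y$. Every predictor built on $Z$ satisfies equalized odds (EO, [6]) exactly when $P_0^y=P_1^y$ for all $y$.

**Equalized Odds from One Comparison.** Ni and Huo [14] replace these comparisons by one Maximum Mean Discrepancy (MMD), denoted $\gamma_k$. With $p_y=\Pr(Y=y\mid S=0)$, their statistic is
$$\mathrm{EO}_k=\gamma_k\Big(\sum_y p_yP_0^y,\ \sum_y p_yP_1^y\Big).$$
They treat $K=2$, prove a uniform concentration bound for its estimator, and propose the result as a certificate of fairness.

**Cancellation between Labels.** Without assumptions on $Z$, the equation $\mathrm{EO}_k=0$ does not imply EO, even when $Y$ is independent of $S$. Take a binary $Z$ and a positive-label rate of $1/3$. Give one group false and true positive rates $(0.2,0.7)$, and the other $(0.1,0.9)$. The two mixtures coincide.

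The natural repair is to assume a model in which a mixture determines its components. We study the standard one, where each $P_s^y$ is Gaussian. The unusual feature of $\mathrm{EO}_k$ is that both mixtures have the *same prescribed weights*. We ask whether this limits cancellation.

### 1.1 Main Contribution: The Exact Strength of the Certificate

**Sharp Exponent.** If the $p_y$ have distinct subset sums, the EO violation is $O(\mathrm{EO}_k^{1/(4K-2)})$. This exponent is optimal for every such $p$ and every bounded characteristic kernel. For all other $p$, even $\mathrm{EO}_k=0$ permits a constant violation (Theorem 2.2).

For binary labels, the exponent is $1/6$ unless the labels are balanced. The guarantee $\mathrm{EO}_k=O(n^{-1/4})$ that [14] gives at zero empirical penalty therefore yields a violation bound of order $n^{-1/24}$.

**Moments with Prescribed Weights.** For any two weight vectors, we find the exact number of moments that distinct Gaussian mixtures with those weights can share (Theorem 2.3). Knowing the weights reduces this number only when they have a small common denominator.

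**Technical Overview.** We regard the components as positive and negative heat sources, born at different times. When the largest possible number of moments cancel, the regions of constant sign form a tree. Heat crossing between regions gives each edge a positive weight. We show by continuation that every such weighted tree occurs (Theorem 2.4). A separate count of level crossings modulo one gives the upper bound in terms of the denominator.

### 1.2 Related Works: Moment Identifiability of Gaussian Mixtures

Kalai, Moitra and Valiant [8] and Moitra and Valiant [13] count zeros along the heat flow to show that $4K-2$ moments identify a mixture of $K$ Gaussians. We reuse that argument in Lemma 4.1(a). Hardt and Price [7] obtain tight sample bounds for two components.

Recent work shows that $4K-2$ is necessary when the weights may be chosen freely [1]. Moment-matched pairs are built in [2] by adding components successively, and the comparison of a mixture with a single Gaussian is settled in [18]. For $\mathrm{EO}_k$, the weights are given and must agree on both sides, which these results do not address.

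The closest work with known weights is by Manole and Ho [12]. They treat two components and find different rates for balanced and unbalanced mixtures. Our denominator formula extends that distinction to every $K$ and every weight vector. Lindberg, Améndola and Rodriguez [10] study known-weight moment equations for generic parameters, whereas our statements are worst-case.

Weighted bicolored trees and their denominator condition occur in work on polynomials with prescribed root multiplicities [3, 15, 17]. The exchange argument in Appendix 4.4 comes from that literature. To our knowledge, their connection to Gaussian mixtures is new.

In fairness, Smola and Smola [16] show that finitely many scalar criteria cannot certify equality of distributions. Here the kernel compares two entire distributions, and the information is lost in pooling the labels.

### 1.3 Scope of the Gaussian Model

The model covers full-rank affine encoders of conditionally Gaussian data. Our lower bounds hold in every larger model. The examples attaining the exponent have labels that are hard to distinguish, so they do not exclude better bounds under a separation assumption. The constants depend on the weights and are not explicit.

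## 2 Main Theoretical Results

Section 2.1 states the limit of the fairness certificate. Section 2.2 gives the underlying results on mixtures, and Section 2.3 their statistical consequences.

### 2.1 What $\mathrm{EO}_k$ Certifies

Fix $K\ge2$, a probability vector $p$ with positive entries, and $B>1$. Let $k$ be a bounded measurable kernel on $\mathbb R^d$ that is characteristic, meaning that $\gamma_k(P,Q)=0$ implies $P=Q$.

**Definition 2.1 (Certified Violation).** A representation is *admissible* if every $P_s^y$ is Gaussian, with mean of norm at most $B$ and covariance eigenvalues in $[1/B,B]$. Set
$$\Delta=\max_y d_{\mathrm{TV}}(P_0^y,P_1^y),\qquad 
\omega_p(\varepsilon)=\sup\{\Delta:\ Z\text{ admissible},\ \mathrm{EO}_k\le\varepsilon\}.$$

Thus $\Delta$ is the largest EO violation of a downstream binary predictor. We say that $p$ has *distinct subset sums* if different sets of labels have different total probabilities. This holds for almost every $p$.

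**Theorem 2.2 (Sharp Certificate).** If $p$ has distinct subset sums, then
$$\omega_p(\varepsilon)\asymp\varepsilon^{1/(4K-2)}\qquad(\varepsilon\downarrow0),$$
with constants depending on $p,k,B,d$. Otherwise $\omega_p(0)>0$. Both statements remain true with $\gamma_k$ in place of $d_{\mathrm{TV}}$ in the definition of $\Delta$.

The proof is in Appendix 4.5.

By the last assertion, the loss already occurs for the RKHS predictors considered in [14]. In the examples the mixtures are close in total variation, so no choice of bounded kernel removes it.

### 2.2 Moment Matching with Prescribed Weights

Let $p\in\mathbb R^K$ and $q\in\mathbb R^L$ be probability vectors with positive entries. Let $D$ be the least positive integer for which $Dp$ and $Dq$ have integer entries, with $D=\infty$ if there is none. Define
$$r(p,q)=2\min\{K+L-1,\ D\}.$$
For univariate Gaussian mixtures $f,g$, let $W(f,g)$ be the $\infty$-Wasserstein distance between their mixing measures. The ground metric on means and variances is $|a-a'|+|v-v'|^{1/2}$. Components are allowed to coincide.

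**Theorem 2.3 (Exact Number of Moments).** Let $r=r(p,q)$.

1. Gaussian mixtures $f,g$ with weights $p,q$ and the same first $r$ moments are equal. If their means and variances are bounded by $B$ in absolute value, then
$$W(f,g)^r\le C(p,q,B)\max_{m\le r}\Big|\int x^m(f-g)\,dx\Big|.$$
2. There are distinct Gaussian mixtures with weights $p,q$ and the same first $r-1$ moments.

The proof is in Appendix 4.4.

For example, with $q=p$, the weights $(\frac13,\frac13,\frac13)$, $(\frac14,\frac14,\frac12)$ and $(\frac15,\frac25,\frac25)$ require 6, 8 and 10 moments, respectively.

The examples come from the following characterization. Given nonzero reals $c_1,\dots,c_N$, a *weighted tree for $c$* is a tree on $\{1,\dots,N\}$ whose edges join indices of opposite sign, with edge weights $w_e>0$ satisfying
$$\sum_{e\ni j}w_e=|c_j|\quad\text{for every }j.$$
Removing leaves one at a time shows that the tree and $c$ determine $w$.

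**Theorem 2.4 (Realization of Trees).** Let $N\ge2$. There are distinct univariate Gaussian densities $g_1,\dots,g_N$ with
$$\int x^m\sum_jc_jg_j(x)\,dx=0\qquad(0\le m\le2N-3)$$
if and only if $c$ has a weighted tree. If it has one that is a path and $N\ge3$, the Gaussians at the second and third vertices can be chosen with different means.

The proof is in Appendix 4.3.

### 2.3 Sample Complexity

The estimator in [14] uses samples from the two reweighted mixtures without their labels. The next result applies to every procedure with that input.

**Corollary 2.5 (Cost of Pooling Labels).** Suppose $p$ has distinct subset sums and $Z$ is admissible. Testing $\Delta=0$ against $\Delta\ge\delta$, with both error probabilities at most $1/3$, takes $\Theta(\delta^{-(8K-4)})$ samples from each mixture as $\delta\downarrow0$.

With the labels retained, comparing conditional means and covariances takes only $O(\delta^{-2})$ samples.

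**Corollary 2.6 (Known-Weight Estimation).** Consider univariate Gaussian mixtures with known weights $p$, means in $[-B,B]$ and variances in $[1/B,B]$. The minimax expected $W$-error from $n$ samples has order $n^{-1/(2r(p,p))}$.

This rate is $n^{-1/(4K)}$ for equal weights and $n^{-1/(8K-4)}$ for all but finitely many weight vectors. Both corollaries are proved in Appendix 4.5.

## 3 Conclusion

For Gaussian representations, $\mathrm{EO}_k$ certifies equalized odds precisely when the label frequencies have distinct subset sums, and the optimal exponent is then $1/(4K-2)$. Sharing the weights between the two mixtures never improves this exponent. The weight vectors that need fewer moments all have coinciding subset sums, and for them certification fails. An EO audit should therefore keep the labels separate.

## References

[1] Minimax Wasserstein rates for Gaussian mixtures with component-specific covariances. arXiv:2612.49006.

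[2] Separation-dependent minimax rates for finite location-scale Gaussian mixtures. arXiv:2612.46005.

[3] G. Boccara. Cycles comme produit de deux permutations de classes données. *Discrete Mathematics*, 1982.

[4] E. Bierstone and P. Milman. Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS*, 1988.

[5] A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf and A. Smola. A kernel two-sample test. *JMLR*, 2012.

[6] M. Hardt, E. Price and N. Srebro. Equality of opportunity in supervised learning. *NeurIPS*, 2016.

[7] M. Hardt and E. Price. Tight bounds for learning a mixture of two Gaussians. *STOC*, 2015.

[8] A. Kalai, A. Moitra and G. Valiant. Efficiently learning mixtures of two Gaussians. *STOC*, 2010.

[9] S. Karlin. *Total Positivity*. Stanford University Press, 1968.

[10] J. Lindberg, C. Améndola and J. I. Rodriguez. Estimating Gaussian mixtures using sparse polynomial moment systems. arXiv, 2021.

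[11] S. Łojasiewicz. *Ensembles semi-analytiques*. IHÉS, 1965.

[12] T. Manole and N. Ho. Uniform convergence rates for maximum likelihood estimation under two-component Gaussian mixture models. arXiv, 2020.

[13] A. Moitra and G. Valiant. Settling the polynomial learnability of mixtures of Gaussians. *FOCS*, 2010.

[14] Y. Ni and X. Huo. Kernel-based equalized odds: A quantification of accuracy-fairness trade-off in fair representation learning. arXiv, 2025.

[15] F. Pakovich and A. Zvonkin. Minimum degree of the difference of two polynomials over $\mathbb Q$, and weighted plane trees. *Selecta Mathematica*, 2014.

[16] D. M. Smola and A. Smola. The Pokémon theorem: Fairness criteria can't catch 'em all. arXiv:2605.09221.

[17] U. Zannier. On Davenport's bound for the degree of $f^3-g^2$ and Riemann's existence theorem. *Acta Arithmetica*, 1995.

[18] Y. Zhang and Q. Zhang. Solving the Ho–Nguyen conjecture for Gaussian mixtures: Applications to mixtures of experts. arXiv:2610.27265.

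## 4 Appendix

We first count sign changes and associate a tree with a nearly extremal mixture. We then prove Theorems 2.4, 2.3 and 2.2, in that order.

### 4.1 Preliminary: Heat Sources and Sign Changes

Let $G_t$ be the $N(0,t)$ density for $t>0$, and set $G_t=0$ for $t\le0$. A *configuration* consists of nonzero weights $c_j$ and *sources* $\theta_j=(a_j,\tau_j)$, with position $a_j$ and birth time $\tau_j$. Define
$$u(x,t)=\sum_{j=1}^Nc_jG_{t-\tau_j}(x-a_j),\qquad 
\Phi(z)=\sum_{j=1}^Nc_je^{a_jz-\tau_jz^2/2}=\sum_{m\ge0}F_m\frac{z^m}{m!}.$$
After the last birth, $u(\cdot,t)$ has moment generating function $e^{tz^2/2}\Phi(z)$. Its moments through order $m$ therefore vanish exactly when $F_0=\dots=F_m=0$. Every signed Gaussian mixture has this form.

Translating all sources and dilating by $(a,\tau)\mapsto(\rho a,\rho^2\tau)$ preserve the order of vanishing of $\Phi$. We call these maps *symmetries*.

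Let $H_m$ be the Hermite polynomials, defined by $e^{xz-z^2/2}=\sum_mH_m(x)z^m/m!$. For bounded configurations and small $\rho$, Taylor's theorem gives
$$\sum_jc_jG_{1-\rho^2\tau_j}(x-\rho a_j)=G_1(x)\sum_{m<s}\frac{\rho^mF_m}{m!}H_m(x)+O(\rho^se^{-0.45x^2}).\tag{1}$$

Write $V(g)$ for the number of sign changes of $g$. An atom counts with the sign of its weight. We use four standard facts.

- Gaussian convolution does not increase $V$ for bounded functions or finite signed measures [9].
- A bound on $V$ passes to pointwise limits.
- A nonzero continuous $g$ with Gaussian decay and $V(g)\le s$ has a nonzero moment of order at most $s$. To see this, integrate against the polynomial whose roots are the sign changes.
- Distinct Gaussian densities are linearly independent over the polynomials.

**Lemma 4.1.** Suppose the sources are distinct and $t$ is later than every birth.

(a) If $n_1$ sources share the earliest birth time, then $V(u(\cdot,t))\le2N-n_1-1$.

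(b) For affine functions $\ell_j$, the sum $\sum_j\ell_j(x)G_{t-\tau_j}(x-a_j)$ has at most $2N-1$ sign changes.

(c) Suppose the $c_j$ are integers with $\sum c_j=0$ and $\sum|c_j|=2D$. Then $U(x,t)=\int_{-\infty}^xu(x',t)\,dx'$ has at most $2D-1$ sign changes.

*Proof.* (a) The earliest atoms give at most $n_1-1$ sign changes. Each later atom adds at most two, and convolution adds none.

(b) Write the $j$th term as $(\alpha_j+\beta_j\partial_x)G_{t-\tau_j}(x-a_j)$, and process the birth times in order. If $\beta_j=0$, the term is an ordinary source. Otherwise it is the limit, as $\eta\downarrow0$, of two sources at $a_j+\eta$ and $a_j+2\eta$ with weights $\alpha_j+\beta_j/\eta$ and $-\beta_j/\eta$. These have opposite signs for small $\eta$.

The density produced by earlier terms is analytic. If it is nonzero, it has constant sign on $(a_j,a_j+3\eta)$ for small $\eta$, so the pair adds two sign changes. If it is zero, $n$ new terms give at most $2n-1$. Convolve up to the next birth time, or to $t$, and let $\eta\downarrow0$.

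(c) Choose $\eta\in(0,1)$ such that no value $U(a_j,\tau_j)$ lies in $\eta+\mathbb Z$. Consider
$$C_\eta(s)=\sum_{l\in\mathbb Z}V\big(U(\cdot,s)-l-\eta\big).$$
This count starts at zero and does not increase between births. A birth adds an integer jump $c_j$ to $U$. The crossings of $\eta+\mathbb Z$ away from the jump are unchanged, and the jump crosses $|c_j|$ levels. Hence $C_\eta(t)\le2D$.

Suppose $U(\cdot,t)$ alternates in sign at $2D+1$ points. After negating $c$ if necessary, it is positive at $D+1$ of them. Since $U$ vanishes at both infinities, $U-\eta$ has at least $2D+2$ sign changes for all small $\eta>0$. This is a contradiction. ∎

**Lemma 4.2.** For any $n$ distinct sources, the Jacobian of $(F_1,\dots,F_{2n})$ with respect to their $2n$ coordinates is invertible.

*Proof.* A null vector gives
$$\sum_jc_j(\dot a_j-\dot\tau_jz/2)e^{a_jz-\tau_jz^2/2}=O(z^{2n}).$$
After multiplication by $e^{tz^2/2}$, the left side is the moment generating function of a sum as in Lemma 4.1(b). That sum has at most $2n-1$ sign changes and vanishing moments through order $2n-1$, so it is zero. Linear independence gives $\dot a_j=\dot\tau_j=0$. ∎

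### 4.2 The Tree of a Configuration

Consider $N\ge2$ distinct sources with
$$F_0=\dots=F_{2N-4}=0.\tag{2}$$
After all births, $V(u)\ge2N-3$. By Lemma 4.1(a), at most two sources are earliest.

Suppose two are earliest. Then $V(u)=2N-3$ and their weights have opposite signs. The one on the right dominates the right tail. Integrating against the monic polynomial whose roots are the sign changes shows that
$$F_{2N-3}\text{ has the sign of the weight of the rightmost earliest source.}\tag{3}$$

Call the configuration *tight* if (2) holds and the earliest source is unique. Call it *maximal* if (2) holds and $F_{2N-3}=0$. By (3), maximal configurations are tight.

**Zero Curves.** Fix a tight configuration. Its earliest source, the *root*, dominates both tails. Thus $V(u)$ is even, and equals $2N-2$ after all births. Each birth adds at most two sign changes, so at every time after the root's birth,
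$$V(u(\cdot,t))=2n(t)-2,\qquad n(t)=\#\{j:\tau_j<t\}.$$

All these zeros are simple. Indeed, at a zero $x_0$ of multiplicity $m\ge2$, the heat equation gives
$$u(x_0+\eta y,t-\eta^2)=b\eta^mH_m(y)+O(\eta^{m+1}),\qquad b\ne0.$$
Since $H_m$ has $m$ simple real roots, there would be too many sign changes just before $t$.

Each nonroot source must add exactly two sign changes, which forces $c_ju(a_j,\tau_j)<0$. Two new zeros emerge from $a_j$, one on each side. By the implicit function theorem and the exact count, all zeros continue as smooth curves that never meet.

Let $I_j(t)$ be the interval between the two zeros born at source $j$, and take $I_j(t)=\mathbb R$ for the root. These intervals are nested or disjoint, and so define a rooted tree $T$. A child is born after its parent and has the opposite sign.

Let $\Omega_j(t)$ be $I_j(t)$ with the closed intervals of its existing children removed. Then $c_ju>0$ on $\Omega_j(t)$. Source $i$ is the parent of $j$ exactly when $a_j\in\Omega_i(\tau_j)$.

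**Lemma 4.3.** Tight configurations have the following properties.

(a) $T$ is a weighted tree for $c$.

(b) Nearby tight configurations have the same tree. A relation $x\in\Omega_i(t)$, with $t$ later than all births, also persists under small perturbations. These relations and the parent relations persist if the perturbed tight configuration has an extra source born after $t$.

(c) Suppose a sequence of tight configurations has a common tree whose edge weights converge to positive limits. After applying symmetries, a subsequence converges to a configuration with $N$ distinct sources.

*Proof.* (a) For the edge $e$ joining $j$ to its parent, define the positive measure
$$\nu_e(h)=\frac12\int_{\tau_j}^\infty\sum_{x\in\partial I_j(t)}|u_x(x,t)|\,h(x,t)\,dt.$$
Let $\mathcal L=\partial_t+\frac12\partial_x^2$, and let $h$ be a constant plus a smooth compactly supported function. Between births, integration by parts gives
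$$\frac d{dt}\int_{\Omega_j(t)}|u|h\,dx=\int_{\Omega_j(t)}|u|\,\mathcal Lh\,dx-\frac12\sum_{x\in\partial\Omega_j(t)}|u_x|h.$$

The integral on the left starts at $|c_j|h(\theta_j)$ and is continuous at later births. To check this, note that near source $i$ we have $\operatorname{sign}(c_i)u=|c_i|G_{t-\tau_i}(x-a_i)+O(1)$. As $t\downarrow\tau_i$, its positive part on $|x-a_i|<\eta$ has mass $|c_i|+O(\eta)+o(1)$ and lies in $I_i(t)$. Its negative part there has mass $O(\eta)$.

The integral tends to zero as $t\to\infty$, because $\sum c_j=0$ implies $\|u(\cdot,t)\|_1\to0$. Therefore
$$\sum_{e\ni j}\nu_e(h)=|c_j|h(\theta_j)+\iint_{\Omega_j}|u|\,\mathcal Lh.\tag{4}$$
Taking $h=1$ proves (a), with $w_e=\nu_e(1)>0$.

(b) Suppose $x\in\Omega_i(t)$. Moving backward between neighboring zero curves gives a continuous path $s\mapsto(\xi(s),s)$ from $\theta_i$ to $(x,t)$, with $\xi(s)\in\Omega_i(s)$ for $s>\tau_i$. We can make it vertical near $\theta_i$ and have it avoid all sources except at its endpoints. Along it, $c_iu>0$.

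After a small perturbation, translate the path with $\theta_i$ and adjust its last portion to reach the required endpoint. Near the initial point, the $i$th term dominates all other terms. On the rest of the path, $u$ changes uniformly little. A source at the final endpoint, or born later, contributes nothing. Thus $c_iu>0$ still holds.

The new path starts in $\Omega_i$, crosses no zero curve, and passes through no source. It therefore stays in $\Omega_i$. Taking the endpoint to be a child of $i$ shows that each parent relation persists.

(c) Normalize so that $\theta_1=0$ and $\max_j(a_j^2+|\tau_j|)=1$, and pass to a convergent subsequence. The limit satisfies (2).

Suppose some sources merge. The limiting mixture has at most $N-1$ components, hence at most $2N-4$ sign changes, so it is zero. The weights at each limit point then sum to zero. Since translation of the locally integrable function $(x,t)\mapsto G_t(x)$ is continuous, $u\to0$ in $L^1_{\mathrm{loc}}(\mathbb R^2)$.

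The limit points are not all equal, so some edge $e=\{i,j\}$ has endpoints with different limits. Choose a smooth compactly supported $h:\mathbb R^2\to[0,1]$ that is zero near the limit of $\theta_i$ and one near the limit of $\theta_j$. Apply (4) at $i$ with $h$, and at $j$ with $1-h$. This gives
$$w_e=\nu_e(h)+\nu_e(1-h)\le\iint|u|\,|\mathcal Lh|\longrightarrow0,$$
a contradiction. ∎

### 4.3 Proof of Theorem 2.4

Necessity is Lemma 4.3(a). For sufficiency, we first realize each tree with some edge weights, and then move those weights to the prescribed values.

**Step 1: Every Tree Occurs.** For $N=2$, take weights $1,-1$ and sources $(0,0),(0,1)$.

Now take a maximal configuration with $N-1\ge2$ sources and $\theta_1=0$. We attach a leaf to a prescribed vertex $i$. Put $M=2N-4$, so that $F_0=\dots=F_{M-1}=0$ and $F_M\ne0$.

At a time $t_0$ after all births, $u$ has $M+1$ intervals of constant sign. Choose $l$ such that the $l$th interval from the left belongs to $\Omega_i(t_0)$. Let $\alpha_0$ be the $l$th smallest root of $H_{M+1}$, and put $b=-F_M/H_M(\alpha_0)$. Consecutive Hermite polynomials have no common root, so $b$ is well defined.

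Add a source at $(\alpha/\rho,\rho^{-2})$ with weight $b\rho^M$, and subtract that weight from $c_1$. Write $F_m(\theta)$ for the coefficients of the old sources as their locations vary, with $\theta_1=0$ fixed. The enlarged configuration is maximal if
$$F_m(\theta)+b\rho^{M-m}H_m(\alpha)=0\quad(1\le m\le M),\qquad 
\rho F_{M+1}(\theta)+bH_{M+1}(\alpha)=0.$$
At $\rho=0$, the old locations and $\alpha_0$ solve this system. Its Jacobian in $(\theta_2,\dots,\theta_{N-1},\alpha)$ is block triangular. It is invertible by Lemma 4.2 and $H_{M+1}'(\alpha_0)\ne0$. Hence there is a solution for small $\rho>0$.

It remains to identify the parent of the new source. By (1) and the Christoffel–Darboux formula, locally uniformly in $y$,
$$\frac{u(y/\rho,\rho^{-2})}{\rho^{M+1}G_1(y)}\longrightarrow
-b\sum_{m=0}^M\frac{H_m(\alpha_0)H_m(y)}{m!}
=-\frac{bH_M(\alpha_0)}{M!}\,\frac{H_{M+1}(y)}{y-\alpha_0}.$$
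The $M$ rescaled zeros therefore approach the roots of $H_{M+1}$ other than $\alpha_0$. So the new source is born in the $l$th interval.

By Lemma 4.3(b), the old parent relations persist, and the $l$th interval belongs to $\Omega_i$ at time $t_0$. No source is born between $t_0$ and $\rho^{-2}$, so the parent is $i$. Induction realizes every tree. Negating all weights gives its other coloring.

**Step 2: Every Choice of Edge Weights Occurs.** Fix a colored tree with edge set $E$. Let $A\subset(0,\infty)^E$ be the set of edge weights realized by maximal configurations with that tree.

The set $A$ is nonempty by Step 1. It is open, because Lemma 4.2 lets us move $N-1$ sources to keep $F_1,\dots,F_{2N-2}$ fixed as $c$ varies, and Lemma 4.3(b) preserves the tree. It is relatively closed by Lemma 4.3(c) and (b). Hence $A=(0,\infty)^E$, which proves sufficiency.

For a path, we can also require every $a_j$ to be zero. In Step 1, choose the middle root $\alpha_0=0$. In both steps, local uniqueness makes the solutions invariant under reflection of the positions. The intervals $I_j(t)$ are then symmetric about zero, so the path is ordered by birth time.

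**Step 3: Separating Two Means.** Start from this configuration for the path $1,2,\dots,N$, with $N\ge3$. Normalize it so that $\theta_2=(0,0)$ and $\theta_3=(0,1)$. Keep $c$ fixed and prescribe
$$\theta_2=(0,0),\qquad\theta_3=(\sin\phi,\cos\phi),\qquad0\le\phi\le\pi/2.$$
By Lemma 4.2, equations (2) locally determine the other $N-2$ sources as smooth functions of $\phi$.

On an interval where the earliest source is unique, the tree is constant. Lemma 4.3(c) gives a subsequential limit with distinct sources at the endpoint. No normalization is needed, since $\theta_2$ and $\theta_3$ are prescribed and distinct. Lemma 4.2 then continues the solution through that endpoint.

Write $a_{ij}=a_j-a_i$ and $\tau_{ij}=\tau_j-\tau_i$, and use dots for derivatives in $\phi$. We claim that
$$R_{ij}:=2\tau_{ij}\dot a_{ij}-a_{ij}\dot\tau_{ij}>0\qquad(i\ne j).\tag{5}$$
Suppose $R_{ij}=0$. Subtracting an infinitesimal symmetry makes the velocities of sources $i$ and $j$ vanish, while preserving the linearization of (2). By Lemma 4.2, all remaining velocities vanish too. The original velocity is thus an infinitesimal symmetry, which forces $R_{23}=0$. But $R_{23}=1+\cos^2\phi$. So no $R_{ij}$ ever vanishes.

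At $\phi=0$, maximality gives $\sum_jc_j\tau_j^m=0$ for $m\le N-2$. The velocities $\dot a_j=\tau_j$ and $\dot\tau_j=0$ then give $\dot\Phi=O(z^{2N-3})$. By uniqueness they are the actual velocities. Hence $R_{ij}=2\tau_{ij}^2>0$ initially, proving (5).

Suppose a source $j$ ties with the previously earliest source $i$. Then $\tau_{ij}=0$ and $\dot\tau_{ij}\le0$, so (5) gives $\dot\tau_{ij}<0$ and $a_j>a_i$. Thus $j$ becomes the unique earliest source. By (3), at the tie $F_{2N-3}$ has the sign of $c_j$, which is opposite to that of $c_i$.

Before the first tie, the path order gives $\tau_1<\tau_2<\dots<\tau_N$. This cannot hold at $\phi=\pi/2$. Since at most two sources are earliest, the first tie is between sources 1 and 2, at some $\phi_1<\pi/2$. A second tie occurs at some $\phi_2\le\pi/2$, because $\tau_3=\tau_2$ at $\pi/2$.

The signs of $F_{2N-3}$ at these two ties are opposite. It therefore vanishes at some $\phi\in(\phi_1,\phi_2)$. That configuration is maximal, and $a_3-a_2=\sin\phi\ne0$. ∎

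### 4.4 Proof of Theorem 2.3

**Identifiability.** Represent $f-g$ by a configuration with weights $(p,-q)$, and let $U$ be its primitive. Merge coincident sources, discarding zero weights. If $f\ne g$, Lemma 4.1(a) and Rolle's theorem give $V(U)\le2(K+L)-3$. When $D$ is finite, Lemma 4.1(c) applied to $D(f-g)$ gives $V(U)\le2D-1$. Hence
$$V(U)\le r-1.\tag{6}$$
The same bound holds for every subcollection of sources with total weight zero. Since $\int x^m(f-g)=-m\int x^{m-1}U$, equality of the first $r$ moments implies $f=g$.

**Stability.** We use the curve selection lemma [4, 11]: if a point lies in the closure of a semianalytic set, then some real-analytic arc passes through it at $\eta=0$ and lies in the set for all small $\eta>0$.

Partition the sources into blocks of total weight zero. Let $\lambda$ be the minimum, over such partitions, of the largest block diameter in the ground metric. Transporting within blocks gives $W\le\lambda$.

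Put $\|F\|=\max_{m\le r}|F_m|$, which is comparable to the largest moment difference in the statement. It suffices to prove $\lambda^r\le C\|F\|$ for bounded sources. Both sides are semialgebraic. If the bound failed, curve selection applied to $\{(\theta,\zeta):\|F\|<\zeta\lambda^r\}$ would give an analytic arc with $\lambda>0$ and $\|F\|/\lambda^r\to0$.

We show instead that $\lambda^r=O(\|F\|)$ along every analytic arc. We use induction on the size of a zero-weight subcollection. If its density vanishes identically along the arc, then $\lambda=0$ and there is nothing to prove. Otherwise, at a fixed late time, expand the density as
$$u_\eta=\eta^\kappa u_*+O(\eta^{\kappa+1}),\qquad u_*\ne0.$$
The remainder has Gaussian decay, and $u_*$ is a sum of polynomials times the limiting Gaussians. Its primitive satisfies (6), being a pointwise limit of functions that do. Therefore $\|F\|\asymp\eta^\kappa$.

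*Case 1: the sources do not all have the same limit.* Group them by their limits. If some group has nonzero total weight, then $\kappa=0$ and we are done. Otherwise, apply the induction hypothesis to each group. Leading terms from different groups are linearly independent, so $\kappa$ is the smallest of the groups' exponents. Also, $\lambda$ is at most the largest of their values of $\lambda$. The claim follows.

*Case 2: all sources have the same limit.* Translate one source to the origin for every $\eta$. This changes $\|F\|$ by at most a constant factor. Substitute $\eta^2$ for $\eta$. We can then dilate by $1/\rho$, for a suitable integer power $\rho=\eta^s$, to obtain an analytic arc in Case 1. Its quantities satisfy $\lambda=\rho\tilde\lambda$ and $\|F\|\ge\rho^r\|\tilde F\|$. The claim follows again, proving part 1.

**Sharpness.** Among transport plans from $p$ to $q$ with forest support, choose one with the most edges. Such plans exist, since mass can be shifted around a cycle until an edge disappears. If the forest is connected, it has $K+L-1$ edges.

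Suppose it is disconnected, and that edges $(i,j)$ and $(i',j')$ in different components have weights $w<w'$. Delete the first, reduce the second by $w$, and add $(i,j')$ and $(i',j)$ with weight $w$. This gives a forest plan with more edges, a contradiction.

So all edges have the same weight $1/J$, where $J$ is their number. Every entry of $p$ and $q$ is a multiple of $1/J$, and hence $J\ge D$. Identify one vertex on the $p$ side from each component. This gives a tree with $J$ edges, and amounts to giving several components of $f$ the same Gaussian.

In either case we have a weighted tree with at least $r/2$ edges. Theorem 2.4 gives distinct mixtures with the same first $r-1$ moments. ∎

### 4.5 Proofs of Theorem 2.2 and the Corollaries

**Coinciding Subset Sums.** Choose disjoint nonempty label sets $A,A'$ with equal probability, and distinct admissible Gaussians $Q,Q'$. In group 0, assign $Q$ to the labels in $A$. In group 1, assign $Q$ to the labels in $A'$. Assign $Q'$ in all other cases. Then $\mathrm{EO}_k=0$, while the violation is positive in both metrics.

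For the rest of the proof of Theorem 2.2, assume distinct subset sums and put $r=4K-2$. A common denominator must be at least $2^K-1\ge2K-1$, so $r=r(p,p)$.

**Upper Bound.** We first show that the differences between the mixtures' moments of total degree at most $r$ are $O(\mathrm{EO}_k)$, uniformly over admissible representations.

The function $\mathrm{EO}_k^2$ is analytic in the Gaussian parameters, because it integrates a bounded kernel against densities with locally uniform Gaussian bounds. If the claim failed, curve selection would give an analytic arc along which the ratio of $\mathrm{EO}_k$ to the largest moment difference tends to zero.

Expand the difference of the mixture densities along this arc as $\eta^\kappa f_*+O(\eta^{\kappa+1})$, with $f_*\ne0$ and a remainder of Gaussian decay. We have $\int f_*=0$, so $f_*$ is a multiple of the difference of two distinct probability densities. Since $k$ is characteristic, $\mathrm{EO}_k\asymp\eta^\kappa$. Every moment difference is $O(\eta^\kappa)$, a contradiction.

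Now project onto any unit vector $e$. The zero-weight blocks of $(p,-p)$ are exactly the unions of pairs with the same label. Write $m_s^y$ and $\Sigma_s^y$ for the means and covariances. The bound on $\lambda$ from Appendix 4.4 gives, for every $y$,
$$|e^\top(m_0^y-m_1^y)|+|e^\top(\Sigma_0^y-\Sigma_1^y)e|^{1/2}\le C\,\mathrm{EO}_k^{1/r}.$$
On the admissible set, the map from parameters to Gaussian laws is Lipschitz in total variation. Also $\gamma_k\le C\,d_{\mathrm{TV}}$. This proves the upper bound in both metrics.

**Lower Bound.** Relabel so that $p_1<p_y$ for all $y\ge2$. Give $y^+$ the weight $p_y$ and $y^-$ the weight $-p_y$. The path
$$1^+,\ 2^-,\ 2^+,\ 3^-,\ 3^+,\ \dots,\ K^-,\ K^+,\ 1^-$$
is a weighted tree, with successive edge weights
$$p_1,\ p_2-p_1,\ p_1,\ p_3-p_1,\ \dots,\ p_K-p_1,\ p_1.$$
Theorem 2.4 gives a configuration with $F_0=\dots=F_{r-1}=0$ and $a_{2^+}\ne a_{2^-}$.

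Use source $y^+$ for $P_0^y$ and source $y^-$ for $P_1^y$. For source $j$, let the first coordinate of $Z$ have law $N(\rho a_j,1-\rho^2\tau_j)$. Let the other coordinates be independent standard normals. This is admissible for small $\rho$.

By (1), the two mixtures are at total variation distance $O(\rho^r)$, so $\mathrm{EO}_k=O(\rho^r)$. The densities of $P_0^2$ and $P_1^2$ differ by
$$\rho(a_{2^+}-a_{2^-})\,x_1\prod_{l=1}^dG_1(x_l)+O(\rho^2)\quad\text{in }L^1.$$
Their total variation distance and their MMD are thus both at least a constant times $\rho$. Taking $\rho$ to be a small constant times $\varepsilon^{1/r}$ completes the proof of Theorem 2.2. ∎

**Proof of Corollary 2.5.** The upper bound above shows that $\Delta\ge\delta$ implies $\mathrm{EO}_k\ge c\delta^r$. The empirical MMD has error $O(n^{-1/2})$ with any fixed confidence [5], so $O(\delta^{-2r})$ samples suffice.

For the converse, use the preceding example with $\rho\asymp\delta$. In the first coordinate, each mixture density is at least $ce^{-0.55x^2}$ for small $\rho$. By (1), their $\chi^2$-divergence is $O(\rho^{2r})$. Compare this example with the fair representation that uses the laws $P_0^y$ in both groups. The sample laws have $\chi^2$-divergence at most $(1+C\rho^{2r})^n-1$. A test with the required errors therefore needs $n=\Omega(\rho^{-2r})$. ∎

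**Proof of Corollary 2.6.** Let $r=r(p,p)$. Choose a mixture in the model whose first $r$ moments are closest to the empirical moments. Its expected moment error is $O(n^{-1/2})$. Theorem 2.3(1) and Jensen's inequality give expected $W$-error $O(n^{-1/(2r)})$.

For the converse, rescale the pair from Theorem 2.3(2) as in (1). Its $W$-distance is a positive constant times $\rho$, and its $\chi^2$-divergence is $O(\rho^{2r})$ as above. Le Cam's two-point bound with $\rho\asymp n^{-1/(2r)}$ gives the matching lower bound. ∎
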